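\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bt}{\widetilde{\beta}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\ph}{\widehat{\pi}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Stability selection over eigen-directions is a thresholding rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the stability selection step proposed by Gomtsyan, L\'evy-Leduc, Ouadah, Sansonnet and Blein for sparse GLARMA models, which subsamples the eigen-directions of a Hessian instead of the observations. We first show that, for a generic eigenbasis and a vanishing penalty, the selection frequencies are an increasing function of the absolute values of the unpenalized estimates. The mean squared error, summed over the $p$ variables, is at most $10\log p+29$. Then, in the Gaussian approximation of the likelihood, we compute the limiting false positive rate for strong signals. It does not depend on the eigenvalues. At thresholds of at least $1/2$, it vanishes if and only if the proportion of non null coefficients is \emph{at least} the Donoho--Tanner value $0.1928\ldots$ The proofs rest on two general inequalities. The coordinate subspaces of one random basis integrate any function on the Grassmannian with relative variance $O(1/p)$. The effective noise of a convex minimization over a random subspace is within relative entropy $\frac12\log p+O(1)$ of a standard Gaussian vector.
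\end{abstract}

\maketitle

\section{Introduction}

Count time series often come with many covariates, few of which matter. A standard model for such data is the Poisson GLARMA model, see \cite{DDS03,DDS05}. Conditionally on the past, $Y_t$ is Poisson with mean $\exp(W_t)$, where
\begin{equation}\label{eq:glarma}
W_t=x_t'\beta^\star+\sum_{j=1}^q\gamma_j^\star\left(Y_{t-j}\exp(-W_{t-j})-1\right).
\end{equation}
To recover the support of $\beta^\star$, the authors of \cite{GLOSB} turn a quadratic approximation of the log-likelihood into a least squares criterion by diagonalizing its Hessian. They then apply the stability selection of \cite{MB} to the rows of this least squares problem. Each row is an eigenvector of the Hessian. A subsample thus keeps all the information on half of the directions of the parameter space and none on the other half, however long the series is. What such a procedure selects does not seem to have been investigated.

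The existing theory of stability selection concerns other resampling schemes. The error bounds of \cite{MB} and \cite{SS} are for i.i.d.\ observations. Selection frequencies were computed by the non-rigorous replica method in \cite{OK}, and in \cite{TK} for correlated designs. The closest rigorous work is \cite{KPDTB}, which gives the limiting risk of subsampled regularized estimators for designs with i.i.d.\ Gaussian entries. It does not apply here, since our rows are orthogonal and a subsample determines the subspace seen by its complement.

For a single fit with a Gaussian design, the Lasso is known to behave like soft thresholding of the signal plus a Gaussian noise. This was proved asymptotically in \cite{BM}, and uniformly over balls of signals, for penalties bounded away from zero, in \cite{MM}. The case of a vanishing penalty was treated asymptotically in \cite{LW}, for signals with a limiting empirical distribution. The related phase transition for exact recovery is studied in \cite{DT} and \cite{ALMT}.

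Our aim is to determine the selection frequencies of \cite{GLOSB} when the eigenbasis is generic, that is, Haar distributed. We prove that, for a vanishing penalty, the procedure amounts to thresholding the unpenalized estimator, and we identify the level that it implicitly chooses. This requires two inequalities which, to our knowledge, are new.

The first one states that the $m$-dimensional coordinate subspaces of a random basis are equidistributed in the Grassmannian, for arbitrary test functions and at the optimal rate. The case $m=1$ is the theorem of \cite{GLTZ}; see \cite{KR,Gru} for related sampling results on the sphere. The second one is a finite sample version of the soft thresholding description. In contrast with the results above, it bounds the relative entropy of the whole noise vector, uniformly in the convex penalty, the signal and the ratio $m/p$. The price is that the noise level and the threshold are random. Its proof borrows the idea of working with the joint law of an estimator and its subgradient from \cite{Zhou}, and it is close in spirit to the conic Steiner formula, see \cite{MT}.

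The procedure and our results are presented in Section \ref{sec:inf}. In Section \ref{sec:num}, we evaluate the limiting false positive rates and compare them with those reported in \cite{GLOSB}. Section \ref{sec:proofs} contains the proofs.

\section{Statistical inference}\label{sec:inf}

\subsection{The selection procedure}

Let $p$ be the number of regression coefficients, intercept included. Let $L$ be the log-likelihood of \eqref{eq:glarma} as a function of $\beta$, the moving average coefficients being replaced by their estimates, and let $\beta^{(0)}$ be an initial value. We assume that $H=-\nabla^2L(\beta^{(0)})$ is positive definite. Write $H=U\Lambda U'$, where $U$ is orthogonal with columns $u_1,\dots,u_p$ and $\Lambda=\mathrm{diag}(\ell_1,\dots,\ell_p)$. The design and the response used in \cite{GLOSB} are $\mathcal{X}=\Lambda^{1/2}U'$ and $\mathcal{Y}=\mathcal{X}\bt$, where
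\[
\bt=\beta^{(0)}+H^{-1}\nabla L(\beta^{(0)})
\]
is the unpenalized one-step estimator. The fit on a set $A$ of $m$ rows is therefore
\begin{equation}\label{eq:lasso}
\bh^A=\mathrm{Argmin}_\beta\Big\{\frac12\sum_{k\in A}\ell_k\langle u_k,\bt-\beta\rangle^2+\lambda\|\beta\|_1\Big\}.
\end{equation}
Put $V_A=\mathrm{span}(u_k,\,k\in A)$. By $\lambda=0$ we mean the limit of \eqref{eq:lasso} as $\lambda$ decreases to $0$, namely
\begin{equation}\label{eq:bp}
\bh^A=\mathrm{Argmin}\big\{\|\beta\|_1:\ \beta-\bt\in V_A^\perp\big\}.
\end{equation}
This is the idealized form of the variant \texttt{ss\_min} of \cite{GLOSB}, which takes the smallest penalty of a grid. Let $\Av_A$ denote the average over the subsets of $\{1,\dots,p\}$ of size $m$. The selection frequencies and the set selected at a threshold $t\in(0,1)$ are
\[
\ph_j=\Av_A\ind\{\bh^A_j\neq0\},\qquad \widehat S_t=\{j:\ph_j>t\}.
\]
The true and false positive rates $\mathrm{TPR}(t)$ and $\mathrm{FPR}(t)$ are the proportions of the non null and of the null coefficients of $\beta^\star$ whose indices lie in $\widehat S_t$.

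Throughout, $2\le m\le p-2$ and $d=p-m$. The letter $Z$ denotes a standard Gaussian variable independent of everything else, with density $\varphi$ and distribution function $\Phi$.

\subsection{Equivalence with thresholding}

Our first result concerns the algorithm alone and involves no statistical model.

\begin{theo}\label{theo:1}
Let $\bt\in\R^p$ be any fixed vector with no null coordinate and let $U$ be Haar distributed. Assume either that $\lambda=0$, or that $\lambda>0$ and $\Lambda$ is a multiple of the identity. Then
\[
\E\sum_{j=1}^p\left(\ph_j-\Psi(\bt_j)\right)^2\le10\log p+29,
\qquad\text{where }\Psi(x)=\PP(|x+\tau Z|>\theta)
\]
and $\tau$, $\theta$ are the positive random variables of Proposition \ref{prop:soft} below. The function $\Psi$ is deterministic, even, and strictly increasing on $[0,\infty)$.
\end{theo}

The set $\{j:\Psi(\bt_j)>t\}$ is obtained by hard thresholding of $\bt$. Among the variables such that $|\Psi(\bt_j)-t|>\eta$, it differs from $\widehat S_t$ in at most $(10\log p+29)/\eta^2$ elements on average.

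Theorem \ref{theo:1} is deduced from the next three propositions. In all of them, $V$ is a uniformly distributed $m$-dimensional subspace of $\R^p$.

\begin{prop}\label{prop:sample}
If $U$ is Haar distributed then, for every square integrable function $f$ of an $m$-dimensional subspace,
\[
\Var\big(\Av_Af(V_A)\big)\le\frac{4\kappa}{p+2}\Var f(V),
\qquad \kappa=\frac{md(p-1)(p-2)}{(m-1)(d-1)p(p-3)}\le6 .
\]
For some non constant $f$, the ratio of the two variances equals $\frac{3md(p+4)}{p(p-1)(m+2)(d+2)}$.
\end{prop}

When $m$ and $d$ tend to infinity, the best constant thus lies between $(3+o(1))/p$ and $(4+o(1))/p$. No regularity of $f$ is needed, which matters because the support of a fit is a discontinuous function of the subspace.

Let $F:\R^p\to\R$ be convex and tend to $+\infty$ at infinity. We call $(h,g)$ an \emph{optimal pair} if $h\in V^\perp$, $g\in V$ and $g\in\partial F(h)$. In other words, $h$ minimizes $F$ on $V^\perp$ and $g$ solves the dual problem. The optimal pairs form a non empty convex set.

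\begin{prop}\label{prop:entropy}
Assume that, almost surely, the optimal pair is unique and $h\ne0$, $g\neq0$. Let $R_1,R_2>0$ be such that $R_1^2\sim\chi^2_{m+1}$, $R_2^2\sim\chi^2_{d+1}$ and $V$ are independent, and put
\begin{equation}\label{eq:zeta}
\zeta=R_1\frac{h}{\|h\|}+R_2\frac{g}{\|g\|}.
\end{equation}
Then the relative entropy of the law of $\zeta$ with respect to $\mathcal{N}(0,I_p)$ is at most $\frac12\log(4\pi\mathrm{e}(m+1))$.
\end{prop}

Under the assumptions of Theorem \ref{theo:1}, the fit $\bh^A$ depends on $(U,A)$ only through $V_A$. We write $\bh$ for the fit associated with $V$.

\begin{prop}\label{prop:soft}
Under the assumptions of Theorem \ref{theo:1}, $\bh$ is almost surely unique. There are a vector $\zeta$ as in Proposition \ref{prop:entropy} and positive functions $\tau,\theta$ of $(\bt,V,R_1,R_2)$ such that
\begin{equation}\label{eq:soft}
\bh_j=\mathrm{sign}(\bt_j+\tau\zeta_j)\big(|\bt_j+\tau\zeta_j|-\theta\big)_+,\qquad 1\le j\le p.
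\end{equation}
Put $\psi_V(x)=\PP(|x+\tau Z|>\theta\mid V)$ and $\Delta_j(V)=\ind\{\bh_j\ne0\}-\psi_V(\bt_j)$. Then, for every unit vector $c\in\R^p$,
\begin{equation}\label{eq:cov}
\E\langle c,\Delta(V)\rangle^2\le L_p:=10\log p+23 .
\end{equation}
\end{prop}

\subsection{Consistency results}\label{sec:cons}

In a statistical model, the error of $\bt$ depends on $U$. We take this into account through the usual Gaussian approximation of a regular likelihood, which we adopt as an assumption:
\begin{equation}\label{eq:model}
U\text{ is Haar distributed},\qquad \Lambda\text{ is deterministic},\qquad \bt\mid U\sim\mathcal{N}(\beta^\star,H^{-1}).
\end{equation}
We let $p$ tend to infinity and assume that, for a constant $K$,
\begin{equation}\label{eq:spec}
p^{-1}\tr\Lambda^{-2}\le K\sigma^4,\qquad\text{where }\sigma^2=p^{-1}\tr\Lambda^{-1}.
\end{equation}
For instance, in a Gaussian linear model with $n\ge2p$ observations and an i.i.d.\ centered Gaussian design, \eqref{eq:model} is exact conditionally on $\Lambda$, and \eqref{eq:spec} holds with probability tending to one.

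We say that the signal is \emph{strong with sparsity level} $\epsilon\in[0,1)$ if the proportion of non null coordinates of $\beta^\star$ tends to $\epsilon$ and $\min\{|\beta_j^\star|:\beta_j^\star\ne0\}/\sigma\to\infty$. For $\epsilon<1/2$, define $a=a(\epsilon)$ and $\rho=\rho(\epsilon)$ by
\begin{equation}\label{eq:rho}
(1-\epsilon)\PP(|Z|\le a)=\tfrac12,\qquad
\rho=a^2+\E\big[Z^2\,\big|\,|Z|\le a\big]=1+a^2-4(1-\epsilon)a\varphi(a).
\end{equation}
The function $\rho$ is continuous and strictly increasing, from $\rho(0)\approx0.598$ to infinity. Let $\epsilon_c\approx0.1928$ be the solution of $\rho(\epsilon_c)=1$. For $\epsilon<\epsilon_c$, put
\[
\Psi_\epsilon(x)=\PP\left(\big|\sqrt{1-\rho}\,x+\sqrt\rho\,Z\big|>a\right).
\]

\begin{theo}\label{theo:2}
Assume \eqref{eq:model} and \eqref{eq:spec}, with $\lambda=0$ and $m=\lfloor p/2\rfloor$. The following limits hold in probability.
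\begin{enumerate}
\item[(i)] For any sequence of signals, there are random even functions $\widehat\Psi$, strictly increasing on $[0,\infty)$, such that $p^{-1}\sum_j(\ph_j-\widehat\Psi(\bt_j))^2\to0$.
\item[(ii)] If the signal is strong with $\epsilon<\epsilon_c$, one can take $\widehat\Psi(x)=\Psi_\epsilon(x/\sigma)$. For every $t\in(0,1)$,
\[
\mathrm{FPR}(t)\to\PP\big(\Psi_\epsilon(Z)>t\big)>0,
\]
and $\mathrm{TPR}(t)\to1$ if $\epsilon>0$.
\item[(iii)] If the signal is strong with $\epsilon_c\le\epsilon<1$, then $\mathrm{FPR}(t)\to0$ for every $t\ge1/2$. If, in addition, the non null coefficients have the same absolute value, then $\mathrm{TPR}(1/2)\to1$.
\end{enumerate}
\end{theo}

The equation $\rho=1$ can be written $a(2\Phi(a)-1)=2\varphi(a)$. Hence $\epsilon_c$ is the Donoho--Tanner sparsity level above which $\ell_1$ minimization fails to recover a noiseless signal from $p/2$ Gaussian measurements \cite{DT,ALMT}. The transition plays here the opposite of its usual role. Below $\epsilon_c$, the fits are accurate enough to see the noise in $\bt$. All subsamples share this noise, so its largest coordinates look stable. Above $\epsilon_c$, the error of each fit swamps this noise, and averaging over the subsamples removes that error. In particular, (iii) covers $\epsilon>1/2$, where every single fit misses a positive fraction of the support.

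\subsection{Non generic eigenbases}

Some assumption on $U$ is needed. If $U$ is the identity and $\lambda=0$, then $\ph_j=m/p$ whenever $\bt_j\neq0$, and the frequencies carry no information. The following obstruction, for positive penalties, is less artificial.

\begin{prop}\label{prop:bad}
Let $p$ be fixed and let the length $n$ of the series tend to infinity. Assume that $H/n=\mathcal{I}+O_P(n^{-1/2})$, $\bt=\beta^\star+O_P(n^{-1/2})$ and $\lambda/\sqrt n\to\infty$. If $\beta^\star$ is a combination of $k$ eigenvectors of $\mathcal{I}$ with simple eigenvalues then, with probability tending to one,
\[
\max_j\ph_j\le1-\binom{p-k}{m}\Big/\binom pm .
\]
\end{prop}

Consider for example \eqref{eq:glarma} without moving average part, with an intercept, i.i.d.\ standard Gaussian covariates and a slope $b\ne0$. The Fisher information is proportional to $\left(\begin{smallmatrix}1&b'\\ b&I+bb'\end{smallmatrix}\right)$. This matrix preserves the plane spanned by $(1,0)$ and $(0,b)$, where it has determinant $1$ and trace $2+\|b\|^2$, and it is the identity on the orthogonal complement. So $k=2$ is admissible. For $p=101$ and $m=50$ the bound is less than $0.75$, and the threshold $0.8$ eventually selects nothing, whatever the size of $b$.

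\section{Numerical illustration}\label{sec:num}

In case (ii) of Theorem \ref{theo:2}, the procedure asymptotically keeps the variables such that $|\bt_j|/\sigma$ exceeds the cut-off $\Psi_\epsilon^{-1}(t)$. Table \ref{tab} gives rounded values obtained from \eqref{eq:rho}. No simulation is involved.

\begin{table}[ht]
\centering
\begin{tabular}{ccc|cc|cc}
\toprule
&&&\multicolumn{2}{c|}{$t=0.7$}&\multicolumn{2}{c}{$t=0.8$}\\
$\epsilon$&$a$&$\rho$&cut-off&FPR&cut-off&FPR\\
\midrule
0&0.674&0.598&1.66&0.097&2.07&0.039\\
0.05&0.716&0.673&1.95&0.051&2.43&0.015\\
0.10&0.765&0.765&2.46&0.014&3.06&0.002\\
\bottomrule
\end{tabular}
\medskip
\caption{Limiting cut-offs and false positive rates.}\label{tab}
\end{table}

In Table 2 of \cite{GLOSB}, \texttt{ss\_min} is run with $t=0.8$ at sparsity level $5\%$ and with $t=0.7$ at sparsity level $10\%$. According to Table \ref{tab}, these two empirical choices correspond to nearly the same cut-off, with false positive rates $0.015$ and $0.014$. The rates reported there for $n\ge500$ range from $0.005$ to $0.01$ and from $0.008$ to $0.019$, respectively. They are larger for shorter series. This agreement is only indicative, because those experiments use a fixed Fourier design and a small positive penalty.

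\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:sample}}

Changing the sign of a column of $U$ changes no $V_A$, so we may take $U$ uniform on $SO(p)$. Norms and inner products of functions are those of $L^2(SO(p))$. For a pair $\{k,l\}$, let $\Pi_{kl}$ be the operator which averages a function of $U$ over the rotations of $(u_k,u_l)$ in their plane. Then $Q_{kl}=I-\Pi_{kl}$ is an orthogonal projection. Put $D=\sum_{k<l}Q_{kl}$. The spectral gap of Kac's walk on $SO(p)$ equals $(p+2)/(2p(p-1))$, see \cite{Mas} and \cite{CCL}. Equivalently,
\begin{equation}\label{eq:kac}
\langle G,DG\rangle\ge\frac{p+2}4\|G\|^2\qquad\text{for every centered }G.
\end{equation}

We may assume that $f$ is centered. Put $f_A=f(V_A)$, $\bar f=\Av_Af_A$ and $G=D^{-1}\bar f$. Define
\[
c_{kl}(A)=-\frac d{m-1}\ \text{ if }k,l\in A,\qquad
c_{kl}(A)=-\frac m{d-1}\ \text{ if }k,l\notin A,\qquad
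c_{kl}(A)=1\ \text{ otherwise}.
\]
In the first two cases, a rotation of $(u_k,u_l)$ does not change $V_A$, so that $Q_{kl}f_A=0$. Consequently,
\begin{align}
\|\bar f\|^2=\Av_A\langle f_A,DG\rangle&=\Av_A\Big\langle f_A,\sum_{k<l}c_{kl}(A)Q_{kl}G\Big\rangle\nonumber\\
&\le\big(\Var f(V)\big)^{1/2}\Big(\Av_A\Big\|\sum_{k<l}c_{kl}(A)Q_{kl}G\Big\|^2\Big)^{1/2}.\label{eq:cs}
\end{align}
The array $c(A)$ satisfies $\sum_{l\ne k}c_{kl}(A)=0$ for every $k$. The arrays indexed by pairs with this property form the irreducible representation of shape $(p-2,2)$ of the symmetric group, which has dimension $p(p-3)/2$. The symmetric matrix $\Av_Ac(A)c(A)'$ commutes with permutations and has its range in this space. It is thus a multiple of the orthogonal projection onto it. Its trace is
\[
md+\frac{md^2}{2(m-1)}+\frac{dm^2}{2(d-1)}=\frac{md(p-1)(p-2)}{2(m-1)(d-1)},
\]
so the multiple is $\kappa$, and $\kappa\le2\cdot2\cdot\frac32$. By \eqref{eq:kac}, the last average in \eqref{eq:cs} is at most
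\[
\kappa\sum_{k<l}\|Q_{kl}G\|^2=\kappa\langle D^{-1}\bar f,\bar f\rangle\le\frac{4\kappa}{p+2}\|\bar f\|^2,
\]
which proves the inequality.

For the last assertion, take now $G=\sum_kU_{1k}^4-3/(p+2)$, which is centered, and $s_A=\sum_{k\in A}U_{1k}^2$, which is a function of $V_A$. Let
\[
f_A=\E[G\mid V_A]=\frac{3s_A^2}{m+2}+\frac{3(1-s_A)^2}{d+2}-\frac3{p+2}.
\]
Up to additive constants, $\Av_As_A^2$ and $\Av_A(1-s_A)^2$ are both equal to $\frac{md}{p(p-1)}G$. Hence $\bar f=\mu G$, where $\mu$ is the announced ratio. Finally, $\|f_A\|^2=\langle f_A,G\rangle=\langle\bar f,G\rangle=\mu\|G\|^2$, so that $\|\bar f\|^2=\mu\|f_A\|^2$. \qed

\subsection{Proof of Proposition \ref{prop:entropy}}

We first compute the joint law of $(\zeta,R_1^2)$ for polyhedral functions, and then pass to the limit.

\subsubsection{Polyhedral functions}\label{sub:poly}

Let $F$ be a maximum of finitely many affine functions which tends to infinity at infinity. We recall some standard facts, writing $\ri$ for the relative interior. The maximal domains on which $F$ is affine, together with their faces, are the cells of a polyhedral complex. For each cell $C$, the subdifferential $\partial F$ is equal on $\ri C$ to a fixed polytope $C^*$. The direction spaces of $C$ and $C^*$ are orthogonal complements. The map $C\mapsto C^*$ is a bijection onto the cells of another polyhedral complex.

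We call $F$ \emph{generic} if no $C$ or $C^*$ of dimension less than $p$ has $0$ in its affine hull. We assume this until Section \ref{sub:limit}. Almost surely, $V^\perp$ then misses every $C$ of dimension less than $m$, and $V$ misses every $C^*$ of dimension less than $d$. Since $\dim C+\dim C^*=p$, every optimal pair satisfies
\begin{equation}\label{eq:cell}
h\in\ri C,\qquad g\in\ri C^*,\qquad\text{for some cell $C$ of dimension }m.
\end{equation}
For such a cell, almost surely, $V^\perp$ meets the affine hull of $C$ in a single point $h_C\neq0$, and $V$ meets the affine hull of $C^*$ in a single point $g_C\ne0$. The set of optimal pairs is finite and convex, so it has exactly one element. Thus a generic $F$ satisfies the assumptions of the proposition.

\subsubsection{Computation in one cell}

Fix a cell $C$ of dimension $m$, with direction space $T$. Write the affine hulls of $C$ and $C^*$ as $h_0+T$ and $g_0+T^\perp$, with $h_0\in T^\perp\setminus\{0\}$ and $g_0\in T\setminus\{0\}$. Choose orthonormal bases of $T^\perp$ and $T$ whose first vectors are $\mathbf{i}=h_0/\|h_0\|$ and $\mathbf{j}=g_0/\|g_0\|$. Almost surely, there is a linear map $M:T^\perp\to T$ such that
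\[
V^\perp=\{x+Mx:x\in T^\perp\},\qquad V=\{x-M'x:x\in T\}.
\]
Since $V^\perp$ is distributed as the span of $d$ standard Gaussian vectors, $M$ is distributed as $N_1N_2^{-1}$, where $N_1$ and $N_2$ are independent standard Gaussian matrices of sizes $m\times d$ and $d\times d$. Its density is proportional to
\[
\int|\det N_2|^m\exp\big(-\tfrac12\tr N_2'(I+M'M)N_2\big)\,\mathrm{d}N_2\ \propto\ \det(I+MM')^{-p/2}.
\]
Write $M_{11}=\tan\phi$ with $|\phi|<\pi/2$. Let $M_1=(\tan\phi,y)$ be the first column of $M$ and $(\tan\phi,z)$ its first row, where $y\in T\cap\mathbf{j}^\perp$ and $z\in T^\perp\cap\mathbf{i}^\perp$. Then
\begin{equation}\label{eq:hg}
h_C=\frac{\|h_0\|}{\cos\phi}\,(n_1+y\cos\phi),\qquad
g_C=\frac{\|g_0\|}{\cos\phi}\,(n_2-z\cos\phi),
\end{equation}
where $n_1=\mathbf{i}\cos\phi+\mathbf{j}\sin\phi$ and $n_2=\mathbf{j}\cos\phi-\mathbf{i}\sin\phi$.

The law of $(\phi,y,z)$ follows from a classical factorization of the matrix $t$ distribution \cite{Dic}, which we recall. Write the last $d-1$ columns of $M$ as $(I+M_1M_1')^{1/2}M_2$. The density of $(M_1,M_2)$ is proportional to
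\[
(1+\|M_1\|^2)^{-(m+1)/2}\det(I+M_2M_2')^{-p/2}.
\]
So $M_2$ is independent of $M_1$, and its law is invariant under left multiplication by orthogonal matrices. Now $z=M_2'(I+M_1M_1')^{1/2}\mathbf{j}$, and $(I+M_1M_1')^{1/2}\mathbf{j}$ has norm $1/\cos\phi$. Hence $z\cos\phi$ is independent of $M_1$. The density of $M_1$ shows that $\phi$ is uniform and independent of $y\cos\phi$, and that $y\cos\phi$ has a density proportional to $(1+\|\cdot\|^2)^{-(m+1)/2}$ in dimension $m-1$. By transposition, the same holds for $z\cos\phi$ with $d$ in place of $m$.

We conclude that $(\phi,y\cos\phi,-z\cos\phi)$ has the law of $(\phi,G_1/r_1,G_2/r_2)$. Here $G_1$ and $G_2$ are standard Gaussian in $T\cap\mathbf{j}^\perp$ and $T^\perp\cap\mathbf{i}^\perp$, the variables $r_1,r_2>0$ have density $r\mathrm{e}^{-r^2/2}$, and these five variables are independent. Moreover, $r_1^2+\|G_1\|^2$ is $\chi^2_{m+1}$ and independent of $G_1/r_1$, and similarly for the second pair. By \eqref{eq:hg}, we may therefore write
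\[
R_1\frac{h_C}{\|h_C\|}=r_1n_1+G_1,\qquad R_2\frac{g_C}{\|g_C\|}=r_2n_2+G_2 .
\]
The sum of these vectors is $\zeta_C=\omega+G_1+G_2$, where $\omega=r_1n_1+r_2n_2$ lies in the plane spanned by $\mathbf{i}$ and $\mathbf{j}$. The density of $(\phi,\omega)$ is $\pi^{-1}r_1r_2\exp(-\|\omega\|^2/2)$ on the set where $r_1=\langle\omega,n_1\rangle$ and $r_2=\langle\omega,n_2\rangle$ are positive. For a fixed $\zeta_C$, the admissible values of $\phi$ form an interval, on which
\[
\frac{\partial R_1^2}{\partial\phi}=\frac{\partial}{\partial\phi}\left(\langle\omega,n_1\rangle^2+\|G_1\|^2\right)=2r_1r_2>0 .
\]
This has two consequences. The pair $(\zeta_C,R_1^2)$ determines $(h_C,g_C)$. Its density at a point $(x,s)$ of its range is exactly $\varphi_p(x)$, where $\varphi_p$ is the density of $\mathcal{N}(0,I_p)$.

Let $\Omega_C$ be the part of this range where $h_C\in\ri C$ and $g_C\in\ri C^*$. By \eqref{eq:cell}, the density of $(\zeta,R_1^2)$ is $\varphi_p(x)\sum_C\ind_{\Omega_C}(x,s)$, the sum being over the cells of dimension $m$.

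\subsubsection{The sets $\Omega_C$ are disjoint}

Let $(x,s)\in\Omega_C\cap\Omega_{\bar C}$. Then
\[
x=\nu h+\alpha g=\bar\nu\bar h+\bar\alpha\bar g,\qquad\|\nu h\|^2=\|\bar\nu\bar h\|^2=s,
\]
where the four coefficients are positive, $h\perp g$, $\bar h\perp\bar g$, and the two pairs satisfy \eqref{eq:cell} for $C$ and $\bar C$, respectively. We may assume that $F(\bar h)\le F(h)$. Since $g\in\partial F(h)$,
\begin{equation}\label{eq:sub}
\langle g,\bar h\rangle=\langle g,\bar h-h\rangle\le F(\bar h)-F(h)\le0 .
\end{equation}
On the other hand, $s=\langle x,\bar\nu\bar h\rangle\le s+\alpha\bar\nu\langle g,\bar h\rangle$ by the Cauchy--Schwarz inequality. So equality holds throughout \eqref{eq:sub}, which implies that $g\in\partial F(\bar h)=\bar C^*$. As $g\in\ri C^*$, the polytope $C^*$ is a face of $\bar C^*$. Both have dimension $d$, hence $C=\bar C$.

It follows that, given $\zeta=x$, the variable $R_1^2$ is uniform on a set of some Lebesgue measure $J(x)$, and that $\zeta$ has density $J\varphi_p$. The relative entropy of $\zeta$ is $\E\log J(\zeta)$, which is the conditional differential entropy of $R_1^2$ given $\zeta$. It is at most the differential entropy of $R_1^2$. Since $\Var R_1^2=2(m+1)$, the latter is at most $\frac12\log(4\pi\mathrm{e}(m+1))$.

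\subsubsection{General convex functions}\label{sub:limit}

A general $F$ is a locally uniform limit of maxima $F_k$ of finitely many affine functions. There is a sphere centered at $0$ on which $F_k>F_k(0)+1$ for all large $k$, so these $F_k$ tend to infinity at infinity. We can make them generic by an arbitrarily small translation of the variable and the addition of an arbitrarily small linear form.

Their minimizers on $V^\perp$ lie inside this sphere, where their subgradients are uniformly bounded. Every limit point of their optimal pairs is an optimal pair for $F$. By uniqueness, the vectors \eqref{eq:zeta} associated with the $F_k$ converge almost surely to the one associated with $F$. The result follows because relative entropy is lower semicontinuous for weak convergence. \qed

\subsection{Proof of Proposition \ref{prop:soft}}

If $\lambda=0$, take $F(h)=\|\bt+h\|_1$. This polyhedral function is generic because $\bt$ has no null coordinate. By Section \ref{sub:poly}, Proposition \ref{prop:entropy} applies, and $\bh=\bt+h$ has exactly $m$ non null coordinates.

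If $\lambda>0$, we may rescale so that $\Lambda=I$. Take the differentiable convex function
\[
F(h)=\min_\beta\big\{\|\beta\|_1+\|\bt+h-\beta\|^2/(2\lambda)\big\}.
\]
Minimizing the expression in braces over $h\in V^\perp$ gives the criterion in \eqref{eq:lasso} divided by $\lambda$. The $m\times p$ design of this criterion can be written as an invertible matrix times a Gaussian matrix. Its columns are thus almost surely in general position, which implies that the Lasso solution is unique \cite{Tib}. Hence $h$ and $g=\nabla F(h)$ are unique. The event $h=0$ requires the non null vector $\nabla F(0)$ to lie in $V$, and the event $g=0$ requires $\bt\in V^\perp$. Both have probability zero.

In both cases, $\bt+h=\bh+\lambda g$ and $g$ is a subgradient of $\|\cdot\|_1$ at $\bh$. Put
\begin{equation}\label{eq:tau}
\tau=\frac{\|h\|}{R_1},\qquad\theta=\lambda+\frac{\tau R_2}{\|g\|},\qquad\text{so that}\qquad\bt+\tau\zeta=\bh+\theta g .
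\end{equation}
The last identity gives \eqref{eq:soft}.

To prove \eqref{eq:cov}, define for $x\in\R^p$
\[
S(x)=\sup_{\tau_0,\theta_0>0}\Big|\sum_jc_j\Big(\ind\{|\bt_j+\tau_0x_j|>\theta_0\}-\PP(|\bt_j+\tau_0Z|>\theta_0)\Big)\Big| .
\]
By \eqref{eq:soft}, $|\langle c,\Delta(V)\rangle|\le\E[S(\zeta)\mid V]$, so it is enough to bound $\E S(\zeta)^2$.

Let $G$ and $\bar G$ be independent standard Gaussian vectors. By Jensen's inequality and symmetrization, $\E\exp(S(G)^2/4)$ is at most the expected supremum over $(\tau_0,\theta_0)$ of $\exp(B^2/4)$, where
\[
B=\sum_j\pm c_j\big(\ind\{|\bt_j+\tau_0G_j|>\theta_0\}-\ind\{|\bt_j+\tau_0\bar G_j|>\theta_0\}\big)
\]
and the signs are independent and uniform. Given $(G,\bar G)$, the indicators are constant on each vertex, edge and region of an arrangement of $4p$ lines in the $(\tau_0,\theta_0)$ plane. There are at most $2(4p)^2+1$ such faces. On each of them, $B$ is a Rademacher sum with variance at most $1$. Integrating over the signs gives $\E\exp(B^2/4)=\E\exp(BZ/\sqrt2)\le\E\exp(Z^2/4)=\sqrt2$. Therefore $\E\exp(S(G)^2/4)\le46p^2$. The variational formula for relative entropy and Proposition \ref{prop:entropy} yield
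\[
\E S(\zeta)^2\le2\log(4\pi\mathrm{e}p)+4\log(46p^2)\le10\log p+23 .
\]
This proves \eqref{eq:cov}. \qed

\subsection{Proof of Theorem \ref{theo:1}}

Each $V_A$ is distributed as $V$, and $\Psi=\E\psi_V$. Hence $\E\ph_j-\Psi(\bt_j)=\E\Delta_j(V)$. Taking $c$ parallel to $\E\Delta(V)$ in \eqref{eq:cov} gives $\|\E\Delta(V)\|^2\le L_p$. An indicator has variance at most $1/4$, so Proposition \ref{prop:sample} gives $\sum_j\Var\ph_j\le6$. Adding the two bounds proves the inequality. Finally, $x\mapsto\PP(|x+\tau_0Z|>\theta_0)$ is even and strictly increasing on $[0,\infty)$ for all $\tau_0,\theta_0>0$, and so is any mixture of such functions. \qed

\subsection{Proof of Theorem \ref{theo:2}}

The supports in \eqref{eq:bp} do not change when $\bt$ is rescaled, so we may assume that $\sigma=1$. Then $\bt=\beta^\star+\xi$ with $\xi=Uw$, where $w$ is independent of $U$ and has independent coordinates $w_k\sim\mathcal{N}(0,v_k)$. The variances satisfy $p^{-1}\sum_kv_k=1$ and $p^{-1}\sum_kv_k^2\le K$.

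Let $\PP_0$ be the model in which all $v_k$ are equal to $1$. Under $\PP_0$, the vector $\xi$ is standard Gaussian and independent of $U$, so the previous results apply conditionally on $\bt$. We regard $\psi_V$ and $\Delta(V)$ as functions of $(\bt,V)$. Let $A$ and $B$ be two uniform subsets of size $m$, independent of each other and of everything else.

\subsubsection{Removing the dependence on the eigenvalues}\label{sub:contig}

We claim that, for events $\mathcal{E}_p$ determined by $(V_A,V_B,\bt,R_1,R_2)$,
\begin{equation}\label{eq:contig}
\PP_0(\mathcal{E}_p)\to0\quad\Longrightarrow\quad\PP(\mathcal{E}_p)\to0 .
\end{equation}
Let $I_1,\dots,I_4$ be the blocks of the partition generated by $A$ and $B$. Put $p_i=|I_i|$ and $T_i=p^{-1/2}\sum_{k\in I_i}(w_k^2-1)$. By the right invariance of the Haar measure, the conditional law of $(V_A,V_B,Uw)$ given $(A,B,w)$ depends only on $(p_i,T_i)_{i\le4}$, and it is the same in both models. The law of $(p_i)$ is also the same, and $p_i/p\to1/4$ in probability. It remains to compare the laws of $(T_i)$ given $(p_i)$.

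Under $\PP$, the sum $\sum_{k\in I_i}(w_k^2-v_k)$ has second moment at most $2Kp$. The sum $\sum_{k\in I_i}(v_k-1)$ is obtained by sampling without replacement and has second moment at most $Kp$. They are uncorrelated, so $\E T_i^2\le3K$.

By the Paley--Zygmund inequality, at least $p/(4K)$ of the $v_k$ exceed $1/2$. With probability tending to one, each $I_i$ contains at least $N=\lfloor p/(20K)\rfloor$ of the corresponding indices. Given such $A$ and $B$, the $T_i$ are independent. For large $p$, their characteristic functions are bounded in modulus by
\[
(1+s^2/p)^{-N/4}\le\big(1+Ns^2/(4p)\big)^{-1}.
\]
By Fourier inversion, their joint density is bounded by a constant depending only on $K$.

Under $\PP_0$, given sizes $p_i\in[p/5,p/3]$, the $T_i$ are independent centered and rescaled chi-square variables. By Stirling's formula, for every $r>0$ their joint density is bounded below on $[-r,r]^4$ by a positive constant, for all large $p$. Altogether,
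\[
\PP(\mathcal{E}_p)\le o(1)+12K/r^2+C(K,r)\,\PP_0(\mathcal{E}_p),
\]
which proves \eqref{eq:contig}.

\subsubsection{Proof of (i)}

Put $\Gamma=p^{-1}\langle\Delta(V_A),\Delta(V_B)\rangle$, so that $|\Gamma|\le1$. Under $\PP_0$, the matrix $\Sigma=\E_0[\Delta(V_A)\Delta(V_A)'\mid\bt]$ has trace at most $p$, and operator norm at most $L_p$ by \eqref{eq:cov}. Proposition \ref{prop:sample}, applied to the functions $\Delta_j\Delta_k$, gives
\[
\E_0[\Gamma^2\mid\bt]=\frac1{p^2}\sum_{j,k}\E_0\Big[\big(\Av_A\Delta_j(V_A)\Delta_k(V_A)\big)^2\,\Big|\,\bt\Big]
\le\frac{\tr\Sigma^2}{p^2}+\frac{24}p\le\frac{L_p+24}p .
\]
By \eqref{eq:contig}, $\Gamma\to0$ in probability under $\PP$ as well. With $\widehat\Psi=\Av_A\psi_{V_A}$, we obtain
\begin{equation}\label{eq:i}
\E\,\frac1p\sum_j\big(\ph_j-\widehat\Psi(\bt_j)\big)^2=\frac1p\,\E\|\Av_A\Delta(V_A)\|^2=\E\,\Gamma\to0 .
\end{equation}

\subsubsection{Limits of the noise level and of the threshold}

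From now on the signal is strong. Let $\zeta$, $\tau$ and $\theta$ be associated with $V_A$. Put $\nu_p=1/\tau$ and $\alpha_p=\theta/\tau=R_2/\|g\|$. Since $m\le\|g\|^2\le p$ and $R_2^2/p\to1/2$,
\begin{equation}\label{eq:alpha}
2^{-1/2}-o_P(1)\le\alpha_p\le1+o_P(1).
\end{equation}
We claim that, in probability,
\begin{equation}\label{eq:lim}
(\nu_p,\alpha_p)\to\Big(\sqrt{\frac{1-\rho}\rho},\frac a{\sqrt\rho}\Big)\ \text{ if }\epsilon<\epsilon_c,\qquad
\nu_p\to0\ \text{ if }\epsilon\ge\epsilon_c .
\end{equation}
By \eqref{eq:contig}, it is enough to work under $\PP_0$. Let $X_j=\nu_p(\beta_j^\star+\xi_j)+\zeta_j$. By \eqref{eq:tau}, $X_j=\nu_p\bh^A_j+\alpha_pg_j$. We thus have the exact identities
\begin{equation}\label{eq:exact}
\#\{j:|X_j|\le\alpha_p\}=d,\qquad\sum_j\min(X_j^2,\alpha_p^2)=R_2^2 .
\end{equation}

By Proposition \ref{prop:entropy} and the chain rule, $(\xi,\zeta)$ has relative entropy $O(\log p)$ with respect to $\mathcal{N}(0,I_{2p})$. So $(\xi,\zeta)$ belongs to a given set of exponentially small Gaussian measure with probability $O(p^{-1}\log p)$. It follows that, in probability, $\|\xi\|^2/p\to1$, $\|\zeta\|^2/p\to1$, and the empirical law of the $(\xi_j,\zeta_j)$ with $\beta_j^\star=0$ converges weakly to $\mathcal{N}(0,I_2)$. By the subsequence criterion, we may assume that these limits, together with $R_2^2/p\to1/2$, hold almost surely.

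Fix such a realization, and a subsequence along which $(\nu_p,\alpha_p)$ tends to some $(\nu,\alpha)\in[0,\infty]\times[2^{-1/2},1]$. If $\nu>0$ then, the signal being strong, $|X_j|>\alpha_p$ for all but $o(p)$ of the non null coefficients. If $\nu=\infty$, the same holds for the null coefficients, which contradicts \eqref{eq:exact}. So $\nu$ is finite. With $s=\sqrt{1+\nu^2}$, dividing \eqref{eq:exact} by $p$ and passing to the limit gives
\begin{equation}\label{eq:se}
(1-\epsilon)\PP(s|Z|\le\alpha)\le\tfrac12,\qquad
(1-\epsilon)\E\min(s^2Z^2,\alpha^2)+\epsilon\alpha^2\ge\tfrac12,
\end{equation}
with equality in both relations if $\nu>0$. Observe also that, by \eqref{eq:rho},
\begin{equation}\label{eq:half}
(1-\epsilon)\E\min(Z^2,a^2)+\epsilon a^2=\rho/2 .
\end{equation}

Suppose that $\nu>0$. The first equality in \eqref{eq:se} forces $\epsilon<1/2$ and $\alpha=sa$. By \eqref{eq:half}, the second one reads $s^2\rho=1$. Hence $\epsilon<\epsilon_c$, and $(\nu,\alpha)$ is the pair in \eqref{eq:lim}.

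Suppose that $\nu=0$ and $\epsilon<\epsilon_c$. The first relation in \eqref{eq:se} gives $\alpha\le a$. The second one and \eqref{eq:half} then give $\rho\ge1$, a contradiction. This proves \eqref{eq:lim}.

\subsubsection{Proofs of (ii) and (iii)}

By construction, $\widehat\Psi(x)=\PP(|\nu_px+Z|>\alpha_p\mid U,\bt)$. Under $\PP$, the law of $\xi$ is rotation invariant and $\|\xi\|^2/p\to1$. So the empirical law of the $\xi_j$ with $\beta_j^\star=0$ tends to $\mathcal{N}(0,1)$ in probability.

Let $\epsilon<\epsilon_c$. By \eqref{eq:lim}, $\widehat\Psi(x)\to\Psi_\epsilon(x)$ in probability for each $x$. The convergence is uniform in $x$, because these functions are increasing in $|x|$ and $\Psi_\epsilon$ is continuous and tends to $1$ at infinity. We can thus replace $\widehat\Psi$ by $\Psi_\epsilon$ in \eqref{eq:i}. The empirical law of the frequencies of the null coefficients then tends to the law of $\Psi_\epsilon(Z)$. This law has no atom and charges every interval $(t,1)$, which gives the limit of $\mathrm{FPR}(t)$. If $\epsilon>0$, the empirical law of the frequencies of the non null coefficients tends to the point mass at $1$, since the signal is strong. This proves (ii).

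Let $\epsilon\ge\epsilon_c$. For fixed $\nu$ and $\alpha$, the map $x\mapsto\PP(|\nu x+Z|>\alpha)$ is $\nu$-Lipschitz with values in $[0,1]$. Hence, by \eqref{eq:lim},
\[
\E\,\frac1p\sum_j\big|\widehat\Psi(\bt_j)-\widehat\Psi(\beta_j^\star)\big|\le\E\min\big(1,\nu_p\|\xi\|/\sqrt p\big)\to0 .
\]
Together with \eqref{eq:i}, this gives $p^{-1}\sum_j|\ph_j-\widehat\Psi(\beta_j^\star)|\to0$. Since $2\Phi(-2^{-1/2})<0.48$, it follows from \eqref{eq:alpha} that $\widehat\Psi(0)\le0.48$ with probability tending to one. Therefore $\mathrm{FPR}(t)\to0$ for $t\ge1/2$.

Finally, assume that the non null coefficients have a common absolute value $b$. Every fit selects exactly $m$ variables, so $\sum_j\ph_j=m$ and $\epsilon\widehat\Psi(b)+(1-\epsilon)\widehat\Psi(0)\to1/2$. Thus
\[
\widehat\Psi(b)\ge\frac12+0.02\,\frac{1-\epsilon}\epsilon-o_P(1),
\]
and $\mathrm{TPR}(1/2)\to1$. \qed

\subsection{Proof of Proposition \ref{prop:bad}}

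An eigenvector associated with a simple eigenvalue is locally a smooth function of the matrix. So $\bt$ is at distance $O_P(n^{-1/2})$ from the span of $k$ columns of $U$. If $A$ contains none of their indices, then $\|\sum_{l\in A}\ell_l\langle u_l,\bt\rangle u_l\|_\infty=O_P(\sqrt n)$. With probability tending to one this is less than $\lambda$, and the solution of \eqref{eq:lasso} is then $0$. There are $\binom{p-k}m$ such sets $A$. \qed

\section{Conclusion}

For a generic eigenbasis and a vanishing penalty, stability selection over eigen-directions essentially ranks the variables as the unpenalized estimator does. What the subsampling adds is the choice of a cut-off. For strong signals sparser than $\epsilon_c$, this cut-off is a fixed multiple of the noise level, so false positives persist unless the threshold tends to one.

Our results do not give the frequencies for a positive penalty with unequal eigenvalues, which is the setting of the cross-validated variant of \cite{GLOSB}, nor for a prescribed eigenbasis. Moreover, the model \eqref{eq:model} is assumed here. We have not derived it from \eqref{eq:glarma} when $p$ grows with $n$.

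\begin{thebibliography}{99}

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 224--294.

\bibitem{BM} M. Bayati and A. Montanari (2012). The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inform. Theory} 58, 1997--2017.

\bibitem{CCL} E. A. Carlen, M. C. Carvalho and M. Loss (2003). Determination of the spectral gap for Kac's master equation and related stochastic evolution. \emph{Acta Math.} 191, 1--54.

\bibitem{DDS03} R. A. Davis, W. T. M. Dunsmuir and S. B. Streett (2003). Observation-driven models for Poisson counts. \emph{Biometrika} 90, 777--790.

\bibitem{DDS05} R. A. Davis, W. T. M. Dunsmuir and S. B. Streett (2005). Maximum likelihood estimation for an observation driven model for Poisson counts. \emph{Methodol. Comput. Appl. Probab.} 7, 149--159.

\bibitem{Dic} J. M. Dickey (1967). Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. \emph{Ann. Math. Statist.} 38, 511--518.

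\bibitem{DT} D. L. Donoho and J. Tanner (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22, 1--53.

\bibitem{GLTZ} S. Goldstein, J. L. Lebowitz, R. Tumulka and N. Zangh\`i (2017). Any orthonormal basis in high dimension is uniformly distributed over the sphere. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 53, 701--717.

\bibitem{GLOSB} M. Gomtsyan, C. L\'evy-Leduc, S. Ouadah, L. Sansonnet and T. Blein (2022). Variable selection in sparse GLARMA models. arXiv:2208.14168.

\bibitem{Gru} U. Grupel (2016). Sampling on the sphere by mutually orthogonal subspaces. arXiv:1607.03714.

\bibitem{KR} B. Klartag and O. Regev (2011). Quantum one-way communication can be exponentially stronger than classical communication. \emph{Proc. 43rd ACM STOC}, 31--40.

\bibitem{KPDTB} T. Koriyama, P. Patil, J.-H. Du, K. Tan and P. C. Bellec (2024). Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.

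\bibitem{LW} Y. Li and Y. Wei (2021). Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502.

\bibitem{Mas} D. K. Maslen (2003). The eigenvalues of Kac's master equation. \emph{Math. Z.} 243, 291--331.

\bibitem{MT} M. B. McCoy and J. A. Tropp (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} 51, 926--963.

\bibitem{MB} N. Meinshausen and P. B\"uhlmann (2010). Stability selection. \emph{J. R. Stat. Soc. B} 72, 417--473.

\bibitem{MM} L. Miolane and A. Montanari (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.} 49, 2313--2335.

\bibitem{OK} T. Obuchi and Y. Kabashima (2019). Semi-analytic resampling in Lasso. \emph{J. Mach. Learn. Res.} 20.

\bibitem{SS} R. D. Shah and R. J. Samworth (2013). Variable selection with error control: another look at stability selection. \emph{J. R. Stat. Soc. B} 75, 55--80.

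\bibitem{TK} T. Takahashi and Y. Kabashima (2020). Semi-analytic approximate stability selection for correlated data in generalized linear models. \emph{J. Stat. Mech.}, 093402.

\bibitem{Tib} R. J. Tibshirani (2013). The lasso problem and uniqueness. \emph{Electron. J. Stat.} 7, 1456--1490.

\bibitem{Zhou} Q. Zhou (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. \emph{J. Amer. Statist. Assoc.} 109, 1495--1516.

\end{thebibliography}

\end{document}
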